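# The Exact Error Exponent of Robust Linear State Estimation for an Uncertain Oscillator with Random Measurement Droppings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear state estimation is studied for a second order oscillator whose frequency has an unknown constant error of magnitude at most $\delta$, and whose noisy state measurements are dropped according to a two-state Markov chain. The estimator gains may depend arbitrarily on the arrival sequence, so the Kalman filter with intermittent observations and its sensitivity penalized version are both included. Either imperfection alone permits an error that is bounded uniformly in damping and time. When both are present, the minimax mean squared error is proved to be $\Pi^{\theta+o(1)}$ as the state variance $\Pi$ grows, with $\theta\in(0,1]$ determined by an explicit scalar equation. This exponent is below one exactly when the arrival probability exceeds $\delta/\pi$, and it is then strictly larger than the exponent for a typical arrival sequence. Estimators with $O(\log\Pi)$ memory approach it, whereas a linear recursion of fixed order cannot keep its worst case error below a constant fraction of $\Pi$. The lower bound extends to single-output plants of any order that contain a uniformly excited and observed mode of this kind.

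## I. Introduction

A state estimator that receives its data through a network faces two imperfections: measurements are lost, and the plant model is inaccurate. The first has been studied in depth for exact models. It was shown in [3] that the expected error of the Kalman filter for an unstable plant diverges below a critical arrival probability, and this probability was characterized further in [4]. Convergence of the error covariance in distribution was established in [5], [6].

Zhou [1] treats both imperfections together. His robust state estimator with intermittent observations (RSEIO) penalizes the sensitivity of the innovation to parametric errors and keeps the form of the Kalman filter. Its pseudo-covariance matrix (PCM) converges in distribution under controllability and observability conditions, however small the positive arrival probability is [1], [2]. The PCM is not the covariance of the actual error, and bounds on the latter are left open in [1]. This raises the question of what accuracy an estimator of this type can achieve at all.

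We answer this question, at the level of exponents, for an oscillator whose frequency is known to within $\pm\delta$. The competing estimators are all those that are linear in the measurements, with gains depending on the arrivals. Their best worst case mean squared error (MSE) is $\Pi^{\theta+o(1)}$, where $\Pi$ is the state variance and $\theta$ is given explicitly in terms of $\delta$ and the channel. For example, take an undamped oscillator with $\delta=\pi/4-1/2$, and lose each packet independently with probability $1/2$. The PCM converges, the worst case MSE of the RSEIO is at least a constant times $t$ at one of any two consecutive instants, and the optimal linear estimator has worst case MSE $t^{1/2+o(1)}$.

The closest earlier results concern prediction of band-limited signals, to which a minimax problem of this kind is related by mixing over the unknown parameter [7]. Without droppings, the Szegő–Kolmogorov formula gives the exponent $\delta/\pi$ for noisy one-step prediction; see [8]. For independent arrivals with probability $p$, the log-determinant computed by Tulino, Verdú, Caire and Shamai [9] governs the mean *logarithm* of the prediction error, and points to the exponent $\min\{1,\delta/(\pi p)\}$. We recover that value for typical arrival sequences, and do not claim it as the new contribution. The *mean* error is governed by rare sequences and has a different exponent, which to our knowledge has not been determined before. Non-causal estimation under erasures is studied in [10], and power laws for extrapolation from deterministic samples in [11].

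Our proof borrows the constrained potential problem for zeros from Rakhmanov [12], comb maps from [13], the discretization of Riesz measures from [14], and exponential tilting from [15]. Its central step is a sharp inequality for Green's functions, Lemma 2, which identifies the arrival patterns that dominate the mean.

Section II formulates the problem and states the main theorem. Section III gives the lemmas behind it, and treats typical arrival sequences and estimators of fixed order. Section IV evaluates the exponent in an example, and Section V concludes. The proofs of the lemmas and theorems are in the appendix.

Throughout, $x$ and $y$ without subscripts are the real and imaginary parts of $z\in\mathbb C$. The Riesz measure of a subharmonic function is its Laplacian divided by $2\pi$. Green's functions have the singularity $\log(1/|z|)$ and are extended by zero outside their domains. Probability and expectation are denoted by $\mathbf P$ and $\mathbf E$.

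## II. The Estimation Problem and Its Error Exponent

Consider the following instance of the plant model in [1]:

$$
x_{t+1}=A(\varepsilon)x_t+w_t,\qquad y_t=\gamma_tx_t+v_t,\qquad
A(\varepsilon)=r\begin{bmatrix}\cos(\omega_0+\varepsilon)&-\sin(\omega_0+\varepsilon)\\ \sin(\omega_0+\varepsilon)&\cos(\omega_0+\varepsilon)\end{bmatrix}. \tag{1}
$$

The numbers $r\in(0,1]$, $\omega_0$ and $\delta\in(0,\pi]$ are known, and $\varepsilon\in[-\delta,\delta]$ is an unknown constant. The vectors $x_0,w_t,v_t$ are independent with distribution $N(0,I_2/2)$. The indicators $\gamma_t\in\{0,1\}$ are independent of these vectors and are available to the estimator. They form a stationary Markov chain with

$$
\mathbf P(\gamma_{t+1}=1\mid\gamma_t=1)=\alpha,\qquad \mathbf P(\gamma_{t+1}=0\mid\gamma_t=0)=\beta,\qquad 0<\alpha,\beta<1 .
$$

The arrival probability is $p=(1-\beta)/(2-\alpha-\beta)$. Independent droppings correspond to $\alpha=1-\beta$.

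An estimator is called *linear* if $\hat x_t$ is an affine function of $y_0,\dots,y_t$ whose coefficients are arbitrary functions of $\gamma_0,\dots,\gamma_t$ and of the known parameters. The RSEIO is linear, even when its design parameter is adapted to time and to the arrivals. Define

$$
M=\inf_{\text{linear}}\ \sup_{|\varepsilon|\le\delta}\mathbf E\|x_t-\hat x_t\|^2,\qquad
\Pi=\Pi_t=\mathbf E\|x_t\|^2=\sum_{j=0}^tr^{2j}.
$$

Thus $\Pi=t+1$ for an undamped plant, and $\Pi_t\to1/(1-r^2)$ for a damped one. The zero estimate gives $M\le\Pi$. If nothing were dropped, $\hat x_t=y_t$ would have MSE one. If $\varepsilon$ were known, propagating the last received measurement would give an MSE of at most one plus its expected age, which is bounded.

The channel enters the answer through the function

$$
\Psi(s)=-\tfrac12\log\Lambda(e^{-2s}),\qquad
\Lambda(z)=\tfrac12\Big[\beta+\alpha z+\sqrt{(\beta-\alpha z)^2+4(1-\alpha)(1-\beta)z}\Big].
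$$

Here $\Lambda(z)$ is the Perron root of $\begin{bmatrix}\beta&(1-\beta)z\\1-\alpha&\alpha z\end{bmatrix}$. Hence $\Psi$ is smooth and strictly increasing. It is concave because $-2\Psi$ is a limit of normalized cumulant generating functions. Moreover, $\Psi(0)=0$, $\Psi'(0)=p$ and $\Psi(\infty)=\frac12\log(1/\beta)$.

For $0<\vartheta<1$, put $\phi=\pi\vartheta$ and

$$
W(\vartheta)=\int_0^\infty\frac{\Psi'(s)\,\sin\phi}{\cosh s+\cos\phi}\,ds
=\int_0^{\phi}\Psi'\big(G_\phi(\psi)\big)\,d\psi,\qquad
G_\phi(\psi)=\log\frac{\sin\frac{\phi+\psi}2}{\sin\frac{\phi-\psi}2}. \tag{2}
$$

The two integrals are related by $s=G_\phi(\psi)$, that is, $\tanh(s/2)=\tan(\psi/2)/\tan(\phi/2)$. As $\phi$ increases to $\pi$, $G_\phi(\psi)$ decreases to zero. So $W$ is an increasing homeomorphism of $(0,1)$ onto $(0,\pi p)$.

**Theorem 1.** Fix $\alpha,\beta,\delta$. If $\delta<\pi p$, let $\theta$ be the solution of $W(\theta)=\delta$. Otherwise let $\theta=1$. Then, for the plant (1),

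$$
\frac{\log M}{\log\Pi}\longrightarrow\theta\qquad\text{as }\Pi\to\infty,
$$

uniformly in $r$, $t$ and $\omega_0$. For every $\eta>0$ and all large $\Pi$, a worst case MSE of at most $\Pi^{\theta+\eta}$ is achieved by a linear estimator that uses only the last $O(\log\Pi)$ instants. The implied constant depends only on $\alpha,\beta,\delta,\eta$.

The plant (1) satisfies the hypotheses of the convergence theorem [1, Theorem 5] for every constant design parameter. Indeed, its input and output matrices are identities, and the adjusted transition matrices of [1] are positive multiples of $A(0)$. Yet $\theta>0$ for every $\delta>0$. Those hypotheses and a small uncertainty interval therefore do not imply a bounded actual error, for the RSEIO or for any other linear estimator. For the quadratically stable plants with $r<1$, the best steady state error is $(1-r)^{-\theta+o(1)}$ as $r\uparrow1$.

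The lower bound does not depend on the special form of (1).

**Corollary 1.** Let $0<\kappa\le1$. Consider a real plant $x_{t+1}=A(\varepsilon)x_t+w_t$, $y_t=\gamma_tCx_t+v_t$ of any order, with scalar output, $\|C\|\le1$ and the same channel. Let $x_0,w_t,v_t$ be independent and centered, with covariances at least $\kappa I$. Suppose that for every $|\varepsilon|\le\delta$, $A(\varepsilon)$ has the eigenvalue $re^{i(\omega_0+\varepsilon)}$ with a unit eigenvector $\zeta$ such that $|C\zeta|\ge\kappa$. Then every linear estimator has worst case MSE at least $\kappa^3M$ at time $t$.

Before the proof, we record a formula for the error in (1). Identify $\mathbb R^2$ with $\mathbb C$, and put

$$
\lambda=re^{i\omega_0},\qquad \Omega=\{0\le k\le t:\gamma_{t-k}=1\}.
$$

With $w_{-1}=x_0$, we have $x_{t-k}=\sum_{j=k}^t(\lambda e^{i\varepsilon})^{j-k}w_{t-1-j}$. Given the arrivals, the estimate $\sum_{k\in\Omega}d_k\lambda^ky_{t-k}$, with $d_k\in\mathbb C$, therefore has MSE

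$$
J(d,\varepsilon)=\sum_{j=0}^tr^{2j}\Big|1-\sum_{k\in\Omega,\,k\le j}d_ke^{-ik\varepsilon}\Big|^2+\sum_{k\in\Omega}r^{2k}|d_k|^2. \tag{3}
$$

A general linear estimate may also contain a constant, conjugated measurements, and measurements with $\gamma_s=0$. By independence and circular symmetry, these terms are orthogonal to the error above. They only increase the MSE, so it suffices to consider (3).

**Proof of Corollary 1.** Given the arrivals, let $c_k$ be the coefficient of $y_{t-k}$ in $C\hat x_t$. The conditional MSE is at least the variance of $C(x_t-\hat x_t)$, and hence at least

$$
\kappa\sum_{j=0}^t\Big\|CA(\varepsilon)^j-\sum_{k\in\Omega,\,k\le j}c_kCA(\varepsilon)^{j-k}\Big\|^2+\kappa\sum_{k\in\Omega}c_k^2 .
$$

Applying each row vector to $\zeta$ bounds this below by $\kappa^3J(d,\varepsilon)$, where $d_k=c_k\lambda^{-k}$. Take the expectation and then the supremum over $\varepsilon$. $\Diamond$

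## III. Asymptotic Analysis of the Estimation Error

From now on $L=\frac12\log\Pi$. Since $e^{2L}\le t+1$, any window $[0,KL]$ with fixed $K$ lies in $[0,t]$ for large $L$.

### A. Preliminary Results for Error Analysis

The first lemma gives the probability of an unusual arrival pattern in such a window.

**Lemma 1.**

(a) If $g:[0,K]\to(-\infty,\infty]$ and $e^{-2g}$ is Riemann integrable, then

$$
\mathbf E\exp\Big\{-2\sum_{k\in\Omega,\,k\le KL}g(k/L)\Big\}=\exp\Big\{-2L\int_0^K\Psi(g)\,dx+o(L)\Big\}.
$$

(b) Let $G\ge0$ be continuous and integrable on $(0,a]$, with $G(0)=G(0+)=\infty$. Put

$$
\rho=\Psi'(G),\qquad \mathcal I=\int_0^a\big(\Psi(G)-G\rho\big)\,dx .
$$

For $\eta>0$, let $\mathcal A_\eta$ be the event that

$$
0\notin\Omega\quad\text{and}\quad\Big|\#(\Omega\cap[0,xL])-L\int_0^x\rho\Big|\le\eta L\ \text{ for all }x\in[0,a].
$$

Then $\mathbf P(\mathcal A_\eta)\ge\exp\{-2L\mathcal I-o(L)\}$.

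The second lemma explains the appearance of $W$. Let $E=(-\infty,-c]\cup E_+$, where $c>0$ and $E_+\subset(0,\infty)$ is a finite union of nondegenerate closed intervals of $\mathbb R$, one of them unbounded. Let $G$ be the Green's function of $\mathbb C\setminus E$ with pole at $0$. Let $\vartheta$ be the harmonic measure of $(-\infty,-c]$ at $0$, and put $b=W(\vartheta)/\pi$.

**Lemma 2.**

(a) We have
$$
\int_0^\infty\Psi(G)\,dx\ \ge\ b\int_{-\infty}^\infty G\,dx,
$$
with equality if $E_+$ is a half-line.

(b) Let $u$ be subharmonic on $\mathbb C$ with Riesz measure $\sigma$, and let $u-\pi b|y|$ be bounded above. Suppose that $u\le1$ on $(-\infty,-c]$ and $u\le\eta$ on $E_+$, where $\eta\ge0$. Then

$$
u(0)\le\vartheta+\eta+\int_0^\infty\Psi(G)\,dx-\int G\,d\sigma. \tag{4}
$$

Equality holds with $\eta=0$ if, in addition, $E_+$ is a half-line, $u-\pi b|y|$ is continuous and bounded, $\sigma$ is carried by $\mathbb R$ with a bounded density, and $u$ equals $1$ and $0$ on the left and right half-lines respectively.

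Lemma 2 and the next two lemmas use only that $\Psi$ is concave and $C^1$ on $[0,\infty)$, with $\Psi(0)=0$ and $0<\Psi'\le p$. They therefore also hold for $\Psi(s)=ps$, in which case $W(\vartheta)=\pi p\vartheta$.

### B. Error Analysis

The estimator for the upper bound is defined by a convex program. Given $K$, take coefficients $d_k$, $k\in\Omega\cap[0,KL]$, that attain

$$
V=\min_d\Big\{e^L\max_{|\varepsilon|\le\delta}\Big|1-\sum_kd_ke^{-ik\varepsilon}\Big|+\sum_k|d_k|\Big\}. \tag{5}
$$

In (3), the modulus in the first sum is at most $e^{-L}V$ for $j>KL$, and at most $1+V$ for the other $j$. Hence

$$
\sup_{|\varepsilon|\le\delta}J(d,\varepsilon)\le(KL+3)(1+V)^2. \tag{6}
$$

**Lemma 3.** Let $0<\vartheta<1$ satisfy $W(\vartheta)>\delta$, and take $K=1+2e/(W(\vartheta)-\delta)$. For every $\eta>0$ there are finitely many continuous functions $g_j:[0,K]\to[0,\infty)$ such that, for all large $L$ and every $\Omega$,

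$$
\frac{\log V}L\le\vartheta+\eta+\max_j\Big\{\int_0^K\Psi(g_j)\,dx-\frac1L\sum_{k\in\Omega,\,k\le KL}g_j(k/L)\Big\}. \tag{7}
$$

For the lower bound, write $\bar J(d)=\frac1{2\delta}\int_{-\delta}^\delta J(d,\varepsilon)\,d\varepsilon$.

**Lemma 4.** Let $0<\vartheta<1$ satisfy $W(\vartheta)<\delta$. There are constants $a,c,C_0>0$ with the following property. Let $G$ be the Green's function of $\mathbb C\setminus((-\infty,-c]\cup[a,\infty))$ with pole at $0$, and define $\mathcal I$ and $\mathcal A_\eta$ as in Lemma 1(b). For every $\eta\in(0,1)$ and all large $L$, on the event $\mathcal A_\eta$,

$$
\inf_d\bar J(d)\ge\exp\{2L(\vartheta+\mathcal I-C_0\eta)\}.
$$

The gain $e^{2L\mathcal I}$ in Lemma 4 cancels the probability cost in Lemma 1(b). Likewise, Lemma 1(a) cancels the last term of (7) in the mean. Theorem 1 follows from these two cancellations.

The same lemmas describe typical arrival sequences. Let $M(\gamma)=\inf_d\sup_{|\varepsilon|\le\delta}J(d,\varepsilon)$ be the minimax error given the arrivals. It is at most one when $\gamma_t=1$.

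**Theorem 2.** For the plant (1), conditionally on $\gamma_t=0$,

$$
\frac{\log M(\gamma)}{\log\Pi}\longrightarrow\min\Big\{1,\frac\delta{\pi p}\Big\}\qquad\text{in probability as }\Pi\to\infty .
$$

Since $\Psi$ is bounded, (2) gives $W(\vartheta)<\pi p\vartheta$. So $\theta>\delta/(\pi p)$ whenever $\delta<\pi p$. Using $\cosh s\ge1$ in (2) also gives

$$
\theta\ge\frac2\pi\arctan\frac{2\delta}{\log(1/\beta)} .
$$

Thus long bursts of losses drive $\theta$ to one even when $p$, and with it the typical exponent, is held fixed.

It remains to compare these limits with the RSEIO. A *linear recursion of order $m$* has the form

$$
\xi_t=F_t\xi_{t-1}+\gamma_t\Gamma_ty_t,\qquad \hat x_t=H_t\xi_t,\qquad \xi_t\in\mathbb R^m,
$$

where the matrices are arbitrary functions of $\gamma_0,\dots,\gamma_t$ and of the known parameters. For the plant (1), both the RSEIO and the Kalman filter of [3] have order two. Their Riccati recursions depend only on the arrivals and are absorbed into the matrices.

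**Theorem 3.** Put $n=\lfloor m/2\rfloor+1$. For the plant (1), every linear recursion of order $m$ satisfies, for every $t\ge0$,

$$
\max_{1\le j\le n}\ \sup_{|\varepsilon|\le\delta}\mathbf E\|x_{t+j}-\hat x_{t+j}\|^2\ \ge\ \frac{(1-p)\beta^{n-1}}{8n^3}\Big(\frac{r\delta}{2\pi e}\Big)^{2n}\Pi_t .
$$

No choice of the design parameter therefore improves the exponent of the RSEIO below one. In steady state, as $r\uparrow1$, any smaller exponent requires an order at least proportional to $\log\Pi$. The estimator (5), realized with a shift register, has order $O(\log\Pi)$. So when $p>\delta/\pi$, logarithmic order is both necessary and sufficient to approach the optimal exponent.

## IV. A Numerical Example

Let the droppings be independent with $p=1/2$. Then $\Psi'(s)=1/(1+e^{2s})$. Substituting $X=e^{-s}$ in (2) gives

$$
W(\vartheta)=2\sin\phi\int_0^1\frac{X^2\,dX}{(1+X^2)(1+2X\cos\phi+X^2)} .
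$$

By partial fractions, the equation for $\theta$ when $\delta<\pi/2$ becomes

$$
2\delta=\pi\theta-\tan(\pi\theta)\log(1+\cos\pi\theta),
$$

where the right side equals $\pi/2-1$ at $\theta=1/2$. The table evaluates this formula.

| Uncertainty $\delta$ (radians per sample) | Typical exponent (Theorem 2) | Optimal MSE exponent (Theorem 1) | Fixed order exponent (Theorem 3) |
|---|---|---|---|
| 0.1253 | 0.080 | 1/4 | $\ge1$ |
| 0.2854 | 0.182 | 1/2 | $\ge1$ |
| 0.5641 | 0.359 | 3/4 | $\ge1$ |
| $\ge\pi/2$ | 1 | 1 | $\ge1$ |

As $\delta\to0$, the ratio of the MSE exponent to the typical exponent tends to $1/(1-\log2)\approx3.26$. The gap between typical and mean behavior therefore persists for arbitrarily small modelling errors.

## V. Concluding Remarks

For an oscillator with a constant frequency error and Markovian droppings, we have determined the exponent of the best worst case MSE of linear estimation. When $p>\delta/\pi$, the estimator of [1] can be improved by a power of the state variance, down to $\Pi^{\theta+o(1)}$ and no further within the linear class. When $p\le\delta/\pi$, no linear estimator has a better exponent than the zero estimate.

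The lower bounds remain valid when time varying errors are also admitted, but the upper bounds require a constant error. Estimators whose gains depend on the measured values, such as adaptive ones, are not covered. The factor $\Pi^{o(1)}$, and the exact exponent for the general plants of Corollary 1, remain to be determined.

## Appendix: Proofs of the Technical Results

We use standard properties of Green's functions and harmonic measure, the extended maximum principle and the Riesz decomposition [16], together with the following classical facts.

**Lemma A1.**

(i) [17, Theorem 4.1.9] Let $u_n$ be subharmonic on $\mathbb C$ and locally uniformly bounded above, with $u_n(0)$ bounded below. Then a subsequence converges in $L^1_{\rm loc}$ to a subharmonic function $u$. Along it, $\limsup u_n(0)\le u(0)$, and the Riesz measures converge vaguely.

(ii) (Weierstrass) A subharmonic function on $\mathbb C$ whose Riesz measure is a locally finite sum of unit point masses equals $\log|f|$ for an entire function $f$.

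(iii) (Paley–Wiener) An entire function $F$ of exponential type at most $\delta$ that is square integrable on $\mathbb R$ has the form $F(z)=\frac1{2\delta}\int_{-\delta}^\delta\varphi(\varepsilon)e^{-iz\varepsilon}d\varepsilon$, with $\frac1{2\delta}\int|\varphi|^2=\frac\delta\pi\|F\|_{L^2(\mathbb R)}^2$.

We also use the multiplier $S_{\kappa,m}(z)=\big(\sin(\kappa z/m)/(\kappa z/m)\big)^m$, for $\kappa>0$ and a positive integer $m$. It satisfies $S_{\kappa,m}(0)=1$ and

$$
|S_{\kappa,m}(z)|\le e^{\kappa|y|}\min\{1,m/(\kappa|z|)\}^m. \tag{a.1}
$$

**Proof of Lemma 1.** (a) For $z>0$, the expectation of $z$ raised to the number of arrivals in $n$ consecutive instants is within constant factors of $\Lambda(z)^n$, by the Perron–Frobenius theorem. The same holds for $z=0$, when it equals $(1-p)\beta^{n-1}$.

All transition probabilities are positive. The joint law of a fixed number of adjacent blocks is therefore within constant factors of the product of their laws. This proves (a) for step functions. The general case follows by enclosing $e^{-2g}$ between step functions, because $\log\Lambda$ is continuous on $[0,\infty)$.

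(b) Let $Y=\sum_{k\in\Omega,\,k\le aL}G(k/L)$ and $Z=\mathbf Ee^{-2Y}$, and define $d\tilde{\mathbf P}=Z^{-1}e^{-2Y}d\mathbf P$. Under $\tilde{\mathbf P}$ we have $0\notin\Omega$ almost surely. By (a), for real $s$ and $x\in[0,a]$,

$$
\tilde{\mathbf E}\,e^{-2s\,\#(\Omega\cap[0,xL])}=\exp\Big\{-2L\int_0^x\big(\Psi(G+s)-\Psi(G)\big)+o(L)\Big\}.
$$

The integral has derivative $\int_0^x\rho$ at $s=0$. Chernoff's bound, with small $s$ of either sign, gives $L^{-1}\#(\Omega\cap[0,xL])\to\int_0^x\rho$ in $\tilde{\mathbf P}$-probability. By monotonicity, the convergence is uniform in $x$.

Fix $\tau>0$. Applying this convergence to bounded truncations of $G$ shows that the event $\mathcal A_\eta\cap\{Y\ge L(\int_0^aG\rho-\tau)\}$ has $\tilde{\mathbf P}$-probability tending to one. For large $L$, it follows that

$$
\mathbf P(\mathcal A_\eta)\ge\tfrac12Z\exp\Big\{2L\Big(\int_0^aG\rho-\tau\Big)\Big\}=\exp\{-2L(\mathcal I+\tau)+o(L)\}.
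$$

Since $\tau$ is arbitrary, (b) follows. $\Diamond$

**Proof of Lemma 2.** (a) The inversion $\zeta=1/z$ maps $E\cup\{\infty\}$ onto a compact set $E^*$, which is a finite union of intervals. Let $\nu$ be its equilibrium measure. This is the image of harmonic measure at $0$, so $\nu((0,\infty))=1-\vartheta$. For $\operatorname{Im}\zeta>0$, define

$$
\Theta(\zeta)=\int\log(\zeta-s)\,d\nu(s)-\log\operatorname{cap}E^* .
$$

Then $\operatorname{Re}\Theta(\zeta)=G(1/\zeta)$, and $\Theta$ takes values in the half-strip $\{\xi+i\tau:\xi>0,\ 0<\tau<\pi\}$. It extends continuously to the real axis, where $\operatorname{Im}\Theta(x)=\pi\nu((x,\infty))$. In particular, $\Theta(0)=i\pi(1-\vartheta)$.

The function $\cosh$ maps the half-strip onto the upper half-plane. So the Poisson integral of the boundary values $\Psi(\xi)$ on the side $\tau=0$, and $0$ on the other two sides, is

$$
H(\xi+i\tau)=\frac1\pi\int_0^\infty\frac{\sinh\xi\,\sin\tau\ \Psi(s)\sinh s}{|\cosh s-\cosh(\xi+i\tau)|^2}\,ds .
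$$

By concavity, $\Psi(\xi)$ is a nonnegative superharmonic function of $\xi+i\tau$. It dominates these boundary values, so $0\le H\le\Psi(\xi)$. The formula for $H$ and an integration by parts give, as $\xi+i\tau\to\Theta(0)$,

$$
\frac{H(\xi+i\tau)}\xi\longrightarrow\frac{\sin\pi\vartheta}\pi\int_0^\infty\frac{\Psi(s)\sinh s}{(\cosh s+\cos\pi\vartheta)^2}\,ds=b. \tag{a.2}
$$

Both $H\circ\Theta$ and $\operatorname{Re}\Theta$ are nonnegative and harmonic, continuous up to the real axis, and of at most logarithmic growth. Each such function $h$ is the Poisson integral of its boundary values. By monotone convergence,

$$
\lim_{y\downarrow0}\frac{h(iy)}y=\frac1\pi\int_{\mathbb R}\frac{h(x)}{x^2}\,dx=\frac1\pi\int_{\mathbb R}h(1/x)\,dx .
$$

Together with (a.2), this yields

$$
\int_{\mathbb R}H(\Theta(1/x))\,dx=b\int_{\mathbb R}G\,dx .
$$

For $x<0$, the point $\Theta(1/x)$ has real part $0$ or imaginary part $\pi$, so the left integrand vanishes. For $x>0$, it is at most $\Psi(G(x))$. If $E_+$ is a half-line and $x>0$, then $\Theta(1/x)$ has real part $0$ or imaginary part $0$, so the integrand equals $\Psi(G(x))$. This proves (a).

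(b) Let $G(z,s)$ be the Green's function with pole $s$. The Riesz measure of $\pi b|y|$ is $b\,dx$ on $\mathbb R$. Hence

$$
v(z)=u(z)-\pi b|y|-b\int_{\mathbb R\setminus E}G(z,s)\,ds
$$

is subharmonic on $\mathbb C\setminus E$, with Riesz measure $\sigma$ there. The last term is bounded and tends to zero at $E$. So $v$ is bounded above, and its upper limit at each point of $E$ is at most the value of $u$.

Let $\omega(z)$ be the harmonic measure of $(-\infty,-c]$. Since the point at infinity is polar, the extended maximum principle gives $v\le\omega+\eta$. The Riesz decomposition then gives $v(0)\le\vartheta+\eta-\int G\,d\sigma$. Combining this with (a) proves (4).

Under the additional assumptions, $v+\int G(\cdot,s)\,d\sigma(s)$ is bounded and harmonic, with the same boundary values as $\omega$. It therefore equals $\omega$, and (a) is an equality as well. $\Diamond$

**Proof of Lemma 3.** Put $b=W(\vartheta)/\pi<1$ and $\kappa=\pi b-\delta$. In this proof, $\Omega$ stands for $\Omega\cap[0,KL]$.

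*Step 1: duality.* Equip $C[-\delta,\delta]\oplus\mathbb C^\Omega$ with the norm $e^L\|\cdot\|_\infty+\|\cdot\|_1$. Then $V$ is the distance from $(1,0)$ to the subspace of pairs $(\sum d_ke^{-ik\varepsilon},d)$. By the Hahn–Banach theorem, there is a complex measure $\mu$ on $[-\delta,\delta]$, of total variation at most $e^L$, such that $f_0(z)=\int e^{-iz\varepsilon}d\mu(\varepsilon)$ satisfies $f_0(0)=V$ and $|f_0(k)|\le1$ on $\Omega$.

Let $f=f_0S_{\kappa,\lceil L\rceil}$, with $L\ge1$. By (a.1),

$$
\begin{gathered}
f(0)=V,\qquad |f(k)|\le1\quad(k\in\Omega),\\
|f(z)|\le e^{L+\pi b|y|}\quad(z\in\mathbb C),\qquad |f(z)|\le e^{\pi b|y|}\quad(|z|\ge(K-1)L).
\end{gathered}\tag{a.3}
$$

*Step 2: passage to a limit.* Let $g_1=0,g_2,g_3,\dots$ be dense among the nonnegative continuous functions on $[0,K]$. Suppose the lemma fails. Then, for every $n$, some $L_n\ge n$ and some $\Omega_n$ violate (7) with the functions $g_1,\dots,g_n$. Let $f_n$ be as in (a.3), and put $u_n(z)=L_n^{-1}\log|f_n(L_nz)|$.

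Since $u_n(0)>\vartheta$, Lemma A1(i) provides a subsequential limit $u$, with Riesz measure $\sigma$. It satisfies $u\le1+\pi b|y|$ on $\mathbb C$, and $u\le0$ on $[K,\infty)$.

We also have $u_n\to u$ in $L^1[0,K]$. To see this, multiply the Riesz measures by a smooth compactly supported cutoff equal to one near $[0,K]$. Their logarithmic potentials converge in $L^1_{\rm loc}(\mathbb C)$ and in $L^1[0,K]$, because $\zeta\mapsto\log|\cdot-\zeta|$ is continuous into both spaces. The remainders are harmonic near $[0,K]$ and converge in $L^1_{\rm loc}$, hence locally uniformly there.

Split $\Omega_n$ into $\Omega_n'$ and $\Omega_n''$, where $k\in\Omega_n'$ if $f_n$ has a zero in $|z-k|<1/2$. Along a further subsequence, the measures $L_n^{-1}\sum\delta_{k/L_n}$ over these two sets converge weakly to $\rho'dx$ and $\rho''dx$, with $\rho:=\rho'+\rho''\le1$. The violation of (7) gives

$$
u(0)\ge\vartheta+\eta+\int_0^K\big(\Psi(g)-g\rho\big)\,dx \tag{a.4}
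$$

for every $g=g_j$. As $\Psi$ is Lipschitz, (a.4) holds for every nonnegative integrable $g$.

*Step 3: arrivals force zeros where $u$ is positive.* The discs $|z-k|<1/2$ are disjoint, so $\sigma\ge\rho'dx$.

For $k\in\Omega_n''$, the function $L_n+\pi-\log|f_n|$ is positive and harmonic in the disc, and is at least $L_n+\pi$ at its center. Fix $0<\tau<1/4$. For large $n$, Harnack's inequality gives

$$
\log|f_n(z)|\le4\tau(L_n+\pi)\le5\tau L_n\qquad(|z-k|\le\tau).
$$

So $u_n\le5\tau$ on the union of the intervals $[(k-\tau)/L_n,(k+\tau)/L_n]$, $k\in\Omega_n''$. The indicators of these unions converge weak-$*$ in $L^\infty[0,K]$ to $2\tau\rho''$. The $L^1$ convergence of $u_n$ gives $\int_0^K(u-5\tau)_+\rho''dx=0$. Letting $\tau\downarrow0$ shows that $\rho''=0$ almost everywhere on $\{u>0\}$. Thus

$$
\sigma\ge\rho\,\mathbf 1_{\{u>0\}}\,dx\quad\text{on }[0,K]. \tag{a.5}
$$

*Step 4: the contradiction.* Choose $c_0$ so that $(-\infty,-c_0]$ has harmonic measure $\vartheta$ at $0$ in the complement of $(-\infty,-c_0]\cup[K,\infty)$. Let $G_0$ be the Green's function of this domain with pole at $0$.

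The set $O=\{x\in(0,K):u(x)<\eta/2\}$ is open. Choose a finite, possibly empty, union $B\subset O$ of nondegenerate compact intervals with $\int_{O\setminus B}G_0\,dx\le\eta/4$. Put $E_+=B\cup[K,\infty)$.

In the complement of $(-\infty,-c]\cup E_+$, the harmonic measure of $(-\infty,-c]$ at $0$ is continuous in $c$. It tends to one as $c\downarrow0$, and is at most $\vartheta$ at $c=c_0$. So it equals $\vartheta$ for some $c\le c_0$. The Green's function $G$ of this domain vanishes on $B$ and is at most $G_0$. By (a.5),

$$
\int G\,d\sigma\ge\int_0^KG\rho\,dx-\eta/4 .
$$

Lemma 2(b), applied with $\eta/2$, now gives

$$
u(0)\le\vartheta+\tfrac34\eta+\int_0^K\big(\Psi(G)-G\rho\big)\,dx .
$$

This contradicts (a.4) with $g=G$. $\Diamond$

**Proof of Lemma 4.** Put $\phi=\pi\vartheta$, $b=W(\vartheta)/\pi$ and $\kappa=\delta-\pi b>0$. For a number $\ell>0$ chosen below, let $a=\ell(1-\cos\phi)$ and $c=\ell(1+\cos\phi)$.

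The map $\psi\mapsto\ell(\cos\psi-\cos\phi)$ takes the strip $0<\operatorname{Re}\psi<\pi$ conformally onto $\mathbb C\setminus((-\infty,-c]\cup[a,\infty))$. It follows that the left half-line has harmonic measure $\vartheta$ at $0$, and that $G(\ell(\cos\psi-\cos\phi))=G_\phi(\psi)$ for $0<\psi<\phi$. In particular, $G$ satisfies the hypotheses of Lemma 1(b).

*Step 1: an extremal potential.* Let $q(\psi)=\Psi'(G_\phi(|\psi|))$ for $|\psi|<\phi$, and $q(\psi)=0$ for $\phi\le|\psi|\le\pi$. This function is nonconstant and nonincreasing in $|\psi|$, takes values in $[0,1]$, and has mean $b$ by (2). Define

$$
R(\zeta)=\frac1{2\pi}\int_{-\pi}^\pi\frac{e^{i\psi}+\zeta}{e^{i\psi}-\zeta}\,q(\psi)\,d\psi=b+q_1\zeta+\cdots,\qquad|\zeta|<1 .
$$

Its coefficients are real and square summable, $q_1>0$, and $0\le\operatorname{Re}R\le1$.

Also, $\operatorname{Im}R\le0$ in the lower half-disc. Indeed, $q$ is a positive mixture of indicators of intervals $[-s,s]$ with $0<s<\pi$. For such an indicator, the imaginary part is $\pi^{-1}\log\big(|\zeta-e^{-is}|/|\zeta-e^{is}|\big)$.

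The map $z=\ell\big(\tfrac12(\zeta+\zeta^{-1})-\cos\phi\big)$ takes the lower half-disc onto the upper half-plane. There, let $u$ be the real part of a primitive of $-i\pi R(\zeta(z))$. Then

$$
u_x=\pi\operatorname{Im}R\le0,\qquad 0\le u_y=\pi\operatorname{Re}R\le\pi .
$$

By square summability, the series in $\zeta$ for the primitive converges absolutely on the closed disc, apart from its singular terms at $\zeta=0$. So $u$ is continuous up to $\mathbb R$. It is constant on each of the two half-lines, where $\zeta$ is real. At infinity,

$$
u(z)=\pi by+\tfrac12\pi q_1\ell\arg z+\text{const}+O(1/|z|).
$$

Take $\ell=2/(\pi^2q_1)$ and set the constant to zero. Then $u=1$ on $(-\infty,-c]$, $u=0$ on $[a,\infty)$, and $0\le u\le1$ on $\mathbb R$.

Extend $u$ evenly in $y$. It is subharmonic, and its Riesz measure has density $\sigma(x)=u_y(x+i0)/\pi\in[0,1]$ on $\mathbb R$. This density is $0$ on $(-c,0)$ and $\rho=\Psi'(G)$ on $(0,a)$. The equality case of Lemma 2(b) gives

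$$
u(0)=\vartheta+\mathcal I. \tag{a.6}
$$

*Step 2: an entire function that vanishes at the arrivals.* Let $U(z)=Lu(z/L)$. Its Riesz measure is $dN$, where $N(s)=\int_0^s\sigma(x/L)\,dx$. On the event $\mathcal A_\eta$, define the nondecreasing integer valued function

$$
n(s)=\begin{cases}\lceil N(s)\rceil,&s<0,\\ \#(\Omega\cap[0,s]),&0\le s\le aL,\\ n(aL)+\lfloor N(s)-N(aL)\rfloor,&s>aL.\end{cases}
$$

It vanishes near $0$, and both $n(s)$ and $N(s)$ lie between $0$ and $s$. With $\Delta=\eta L+1$, the difference $\chi=n-N$ therefore satisfies $|\chi(s)|\le\min\{\Delta,|s|\}$. Put

$$
h(z)=\lim_{T\to\infty}\int_{-T}^T\log|1-z/s|\,d\chi(s).
$$

Integration by parts shows that the contribution of $|s|>T$ is harmonic in $|z|<T$ and vanishes at $0$. It also shows that

$$
h(z)=-\operatorname{Re}\int_{\mathbb R}\frac{z\,\chi(s)}{s(s-z)}\,ds\qquad(z\notin\mathbb R).
$$

Thus $U+h$ is subharmonic with Riesz measure $dn$. By Lemma A1(ii), it equals $\log|f|$ for an entire function $f$. This function vanishes on $\Omega\cap[0,aL]$, and $|f(0)|=e^{Lu(0)}$.

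Splitting the last integral at $|s|=|z|/2$ and $|s|=2|z|$ gives, with an absolute constant $C_1$,

$$
|h(z)|\le C_1\Delta\log(2+|z|/\Delta)\qquad(|y|\ge\Delta).
$$

In the upper half-plane, the bounded harmonic function $U_y$ is the Poisson integral of $\pi N'$. Hence $\partial_y\log|f|=\int y|z-s|^{-2}dn(s)\ge0$ there, and $|f|$ is even in $y$. It follows that $f$ has exponential type at most $\pi b$, and that

$$
\log|f(x)|\le\log|f(x+i\Delta)|\le U(x)+\pi\Delta+C_1\Delta\log(3+|x|/\Delta).
$$

Let $F=fS_{\kappa,m}$ with $m=\lceil C_1\Delta\rceil+1$. We have

$$
(3+|x|/\Delta)\min\{1,m/(\kappa|x|)\}\le3+m/(\kappa\Delta).
$$

So (a.1) gives $|F(x)|\le e^{U(x)+C_2\Delta}/(3+|x|/\Delta)$, where $C_2$ depends only on $\kappa$. Recall that $U\le L$ on $\mathbb R$ and $U=0$ on $[aL,\infty)$. Therefore $F$ has exponential type at most $\delta$, and by (a.6),

$$
|F(0)|=e^{L(\vartheta+\mathcal I)},\qquad
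\|F\|_{L^2(\mathbb R)}\le\sqrt\Delta\,e^{L+C_2\Delta},\qquad
\|F\|_{\ell^2(\Omega)}\le\sqrt\Delta\,e^{C_2\Delta}. \tag{a.7}
$$

*Step 3: testing the estimator.* There are at least $\Pi/2$ integers $j$ with $0\le j<\Pi/2$. Each satisfies $j\le t$ and $r^{2j}\ge1-j(1-r^2)\ge1/2$, because $\Pi(1-r^2)\le1$. By (3), one of them satisfies

$$
\frac1{2\delta}\int_{-\delta}^\delta\Big|1-\sum_{k\in\Omega,\,k\le j}d_ke^{-ik\varepsilon}\Big|^2d\varepsilon\le4e^{-2L}\bar J(d),\qquad
\sum_{k\in\Omega,\,k\le j}|d_k|^2\le2\bar J(d).
$$

With $\varphi$ from Lemma A1(iii),

$$
F(0)=\frac1{2\delta}\int_{-\delta}^\delta\varphi(\varepsilon)\Big(1-\sum_{k\in\Omega,\,k\le j}d_ke^{-ik\varepsilon}\Big)d\varepsilon+\sum_{k\in\Omega,\,k\le j}d_kF(k).
$$

The Cauchy–Schwarz inequality, $\delta\le\pi$ and (a.7) give

$$
e^{L(\vartheta+\mathcal I)}\le4\sqrt{\Delta\,\bar J(d)}\;e^{C_2\Delta}.
$$

The lemma follows with $C_0=C_2+1$. $\Diamond$

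**Proof of Theorem 1.** For the lower bound, take $0<\vartheta<\theta$, so that $W(\vartheta)<\delta$. The supremum over $\varepsilon$ is at least the average. By Lemmas 4 and 1(b),

$$
M\ge\mathbf E\inf_d\bar J(d)\ge\mathbf P(\mathcal A_\eta)\,e^{2L(\vartheta+\mathcal I-C_0\eta)}\ge e^{2L(\vartheta-C_0\eta)-o(L)} .
$$

Letting $L\to\infty$, then $\eta\downarrow0$, and then $\vartheta\uparrow\theta$ gives $\liminf\log M/\log\Pi\ge\theta$.

For the upper bound, the zero estimate suffices if $\theta=1$. Otherwise take $\theta<\vartheta<1$. By Lemmas 3 and 1(a),

$$
\mathbf EV^2\le e^{2L(\vartheta+\eta)}\sum_je^{2L\int_0^K\Psi(g_j)}\,\mathbf E\exp\Big\{-2\sum_{k\in\Omega,\,k\le KL}g_j(k/L)\Big\}=e^{2L(\vartheta+\eta)+o(L)} .
$$

By (6), the estimator (5) has worst case MSE at most $\Pi^{\vartheta+\eta+o(1)}$, and it uses at most $KL+1$ instants. Both $\vartheta-\theta$ and $\eta$ can be made arbitrarily small. All the estimates depend on $r,t,\omega_0$ only through $L$, which gives the uniformity. $\Diamond$

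**Proof of Theorem 2.** Apply Lemmas 3 and 4 with $\Psi(s)=ps$ and $W(\vartheta)=\pi p\vartheta$. The law of large numbers for the chain remains valid after conditioning on $\gamma_t=0$.

In Lemma 4 we now have $\rho=p$ and $\mathcal I=0$, and $\mathbf P(\mathcal A_\eta\mid\gamma_t=0)\to1$. Letting $\eta\downarrow0$ and $\vartheta\uparrow\min\{1,\delta/(\pi p)\}$ gives the lower bound.

If $\delta\ge\pi p$, the upper bound is $M(\gamma)\le\Pi$. Otherwise take $\delta/(\pi p)<\vartheta<1$. Each of the finitely many terms in the maximum in (7) tends to zero in probability. Apply (6), and let $\eta\downarrow0$ and $\vartheta\downarrow\delta/(\pi p)$. $\Diamond$

**Proof of Theorem 3.** The event $\gamma_{t+1}=\dots=\gamma_{t+n}=0$ has probability $(1-p)\beta^{n-1}$. Fix an arrival sequence in this event.

The vector $(\hat x_{t+1},\dots,\hat x_{t+n})\in\mathbb C^n$ is then a real linear function of $\xi_t$. It lies in a real subspace of dimension at most $m<2n$, which does not depend on $\varepsilon$. Choose a unit vector $\nu\in\mathbb C^n$ such that $\operatorname{Re}\sum_j\nu_j\hat x_{t+j}=0$ on this subspace. Then

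$$
\sum_{j=1}^n|x_{t+j}-\hat x_{t+j}|^2\ge\Big(\operatorname{Re}\sum_{j=1}^n\nu_jx_{t+j}\Big)^2 .
$$

The conditional expectation of the right side is at least $\frac12\Pi_t|P(e^{i\varepsilon})|^2$, where $P(z)=\sum_{j=1}^n\nu_j\lambda^jz^{j-1}$. By Parseval's identity, $\max_{|z|=1}|P|\ge r^n$.

Interpolate $P$ at the nodes $z_l=e^{i(s+l\delta/n)}$, $0\le l<n$, where $s\in[0,\delta/n]$. Since $|z_l-z_{l'}|\ge2\delta|l-l'|/(\pi n)$, the $l$-th Lagrange polynomial is bounded on the unit circle by

$$
\frac{(\pi n/\delta)^{n-1}}{l!\,(n-1-l)!}\le\Big(\frac{2\pi e}\delta\Big)^n .
$$

Hence $r^n\le(2\pi e/\delta)^n\sum_l|P(z_l)|$. Averaging over $s$ and using the Cauchy–Schwarz inequality gives

$$
\frac1{2\delta}\int_{-\delta}^\delta|P(e^{i\varepsilon})|^2d\varepsilon\ge\frac1{4n^2}\Big(\frac{r\delta}{2\pi e}\Big)^{2n}.
$$

This holds for every arrival sequence in the event. Multiply by $\frac12\Pi_t$ and by the probability of the event, and bound the maximum over $j$ and $\varepsilon$ below by the average. $\Diamond$
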